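# Sharp Adaptive Block Thresholding with Minimal Shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how little a block thresholding rule may shrink and still attain the minimax constant in wavelet regression. For a general rule with tuned threshold and block size, we find the exact asymptotic maximum risk over the Besov bodies $B^s_{2,q}(M)$. The rule is sharp adaptive if and only if its shrinkage factor satisfies one elementary inequality. Among such rules there is one that shrinks least, and it shrinks large blocks half as much as the James–Stein rule. The inequality excludes every rule that leaves large blocks unchanged. In particular, the SURE-Block-SCAD estimator is not sharp minimax, contrary to a published claim, and we determine the order of its excess risk.

**Keywords and Phrases:** Besov body; Block thresholding; Pinsker constant; SCAD penalty; Stein's unbiased risk estimate.

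## 1 Introduction

A block thresholding estimator is specified by a block size, a threshold and a shrinkage rule. Cai and Zhou (2009) take the James–Stein rule and select the other two at each resolution level by Stein's unbiased risk estimate (SURE). Their estimator is sharp adaptive over the Besov bodies $B^s_{2,2}(M)$: it attains the minimax constant without knowing $s$ or $M$.

The James–Stein rule shrinks every block, however large. Antoniadis and Fan (2001) and Fan and Li (2001) argue that a good rule should be sparse, continuous and nearly unbiased for large signals, which leads to the Smoothly Clipped Absolute Deviation (SCAD) penalty. Park (2010) inserts a block SCAD rule into the scheme of Cai and Zhou, and states in Theorem 3(i) that sharp adaptivity is retained.

In this paper we ask which rules can be inserted without losing the minimax constant. Suppose that a block with squared norm $S^2$ is multiplied by $1-h(S^2/\lambda)$, where $h$ is nonincreasing and equals one on $[0,1]$. Under mild regularity, we show that the estimator is sharp adaptive exactly when
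$$h(v)\le (2w/v-1)\,h(w)\qquad\text{for all }0<v\le w .$$
This inequality has a smallest solution, which defines a new estimator. The SCAD rule violates it, so Theorem 3(i) of Park (2010) does not hold. The failure persists even if the thresholds and block sizes are chosen to minimize the realized loss. We also show that the improvement which SCAD can guarantee over the raw data is exponentially small in the signal-to-noise ratio $t$, whereas the optimal improvement is $1/(1+t)$.

Section 2 gives the model and earlier work. Section 3 defines the estimators and states the results, and Section 4 works out examples. All proofs are in Section 5.

## 2 Background

We use the sequence form of wavelet regression with $n=2^J$ observations and unit noise level,
$$y_{j,k}=\theta_{j,k}+n^{-1/2}z_{j,k},\qquad j\ge j_0\ge1,\quad k=1,\dots,2^j, \tag{1}$$
where the $z_{j,k}$ are independent standard normal variables. The scaling coefficients contribute $O(1/n)$ to the risk and are omitted. The Besov body $B^s_{p,q}(M)$ consists of all $\theta$ for which $(2^{j(s+1/2-1/p)}\|\theta_j\|_p)_j$ has $\ell_q$ norm at most $M$. Writing $\|\cdot\|$ for the $\ell_2$ norm, the minimax risk over a set $B$ is
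$$R^*(B)=\inf_{\hat\theta}\sup_{\theta\in B}E\|\hat\theta-\theta\|^2 .$$

After multiplication by $\sqrt n$, level $j$ becomes
$$x_i=\mu_i+z_i,\qquad i=1,\dots,d=2^j. \tag{2}$$
Divide $x$ into consecutive blocks $x_b$ of length $L$, the last possibly shorter, and put $S_b^2=\|x_b\|^2$. We consider the rules
$$\hat\mu_b(\lambda,L)=\{1-h(S_b^2/\lambda)\}\,x_b, \tag{3}$$
with $\hat\mu(0,L)=x$. The James–Stein rule has $h_{JS}(v)=\min(1,1/v)$. The block SCAD rule in equation (6) of Park (2010) has
$$h_{SC}(v)=\min\Big\{1,\ \frac1v,\ \frac{(a/v-1)_+}{a-2}\Big\},\qquad a>2, \tag{4}$$
and $a=3.7$ is used there.

Exact constants go back to Pinsker (1980), and our passage from single levels to Besov bodies follows the minimax Bayes approach of Donoho and Johnstone (1998). The existence of sharp adaptive estimators is well understood. Besides Cai and Zhou (2009), see Zhang (2005), whose empirical Bayes estimator is exactly adaptive over the Besov scale. Our concern is which thresholding rules have this property.

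Several results concern the shape of a rule. In fixed dimension, monotonicity of $vh(v)$ is part of the sufficient condition for minimaxity of Baranchik (1970). Maruyama and Takemura (2023) show that SCAD and similar rules are not minimax over the whole space in fixed dimension. The excess they exhibit is exponentially small in $\|\mu\|^2$ and does not decide the question of asymptotic constants. Donoho, Johnstone and Montanari (2013) compare block soft thresholding and the James–Stein rule for large blocks under sparsity constraints.

## 3 Proposed estimator and its asymptotic properties

Section 3.1 defines the class of estimators and the proposed member. Section 3.2 gives their maximum risks.

### 3.1 SURE-Block estimators

We call $h:[0,\infty)\to[0,1]$ a *profile* if it is continuous, nonincreasing and piecewise $C^1$, equals one on $[0,1]$, tends to zero at infinity, and $vh'(v)$ has bounded variation. Then $vh'(v)$ is bounded and also tends to zero.

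Let $L_b$ be the length of block $b$ and $v_b=S_b^2/\lambda$. By Stein (1981),
$$SURE(\lambda,L)=\sum_b\big\{L_b-2L_bh(v_b)+S_b^2h(v_b)^2-4v_bh'(v_b)\big\} \tag{5}$$
is unbiased for the risk of (3). Let $(\lambda^*,L^*)$ minimize (5), to within an additive error of one, over
$$\Lambda_d=\{(\lambda,L):0\le\lambda\le2L\log d,\ 1\le L\le\sqrt d\}.$$
Put $T_d=\|x\|^2/d-1$ and $\gamma_d=d^{-1/2}(\log_2d)^{3/2}$. With the hybrid device of Donoho and Johnstone (1995) and Cai and Zhou (2009), define
$$\hat\mu^*=\begin{cases}\hat\mu(\lambda^*,L^*)&\text{if }T_d>\gamma_d,\\ \hat\mu(2\log d,1)&\text{if }T_d\le\gamma_d.\end{cases} \tag{6}$$
The estimator $\hat\theta^*$ applies (6) to each rescaled level $j<J$ and is zero for $j\ge J$.

Our results allow two variations. If $h\le h_{JS}$, the search may be restricted to $\lambda\ge L-2$. Also, the second line of (6) may be replaced by any coordinatewise rule $\delta$ with $|\delta(x)|\le C|x|I(x^2>2\log d)$. Thus the estimators of Cai and Zhou (2009) and Park (2010) are covered as defined there.

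The proposed *minimal shrinkage estimator* uses the profile $h_*(v)=1/(2v-1)$ for $v\ge1$. Its rule is
$$\hat\mu_b(\lambda,L)=\Big(1-\frac{\lambda}{2S_b^2-\lambda}\Big)I(S_b^2>\lambda)\,x_b. \tag{7}$$

### 3.2 Asymptotic properties

For a long block with $\lambda=\ell L$ and $S_b^2\approx uL$, the risk per coordinate is approximately
$$\rho(\ell,u)=1-2h(u/\ell)+u\,h(u/\ell)^2=1-\frac1u+u\Big\{h(u/\ell)-\frac1u\Big\}^2. \tag{8}$$
We allow $\ell\in[0,\infty]$, with $\rho(0,u)=1$ and $\rho(\infty,u)=u-1$. One threshold must serve all blocks of a level, while their energies may differ. This suggests defining
$$V_h(t)=\sup_F\ \min_{0\le\ell\le\infty}\int\rho(\ell,u)\,F(du),\qquad t\ge0, \tag{9}$$
where $F$ ranges over the finitely supported distributions on $[1,\infty)$ with mean at most $1+t$. The benchmark is Pinsker's function $V_P(t)=t/(1+t)$.

Put $N=(nM^2)^{1/(1+2s)}$. Let $\mathcal T_N$ be the set of nonnegative sequences $(t_j)_{j\in\mathbb Z}$ for which $((2^j/N)^{s+1/2}t_j^{1/2})_j$ has $\ell_q$ norm at most one. Define
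$$\Gamma_h(N)=\frac1N\sup_{\mathcal T_N}\sum_{j\in\mathbb Z}2^jV_h(t_j),$$
and define $\Gamma_P$ in the same way from $V_P$. Both are positive, continuous and unchanged when $N$ is doubled.

Finally, let $\hat\theta(\boldsymbol\lambda,\mathbf L)$ use rule (3) with parameters $(\lambda_j,L_j)$ at each level $j<J$. The maximum risk under tuning in hindsight is
$$R_h^\circ(B)=\sup_{\theta\in B}E\inf_{\lambda_j\ge0,\ 1\le L_j\le2^{j/2}}\|\hat\theta(\boldsymbol\lambda,\mathbf L)-\theta\|^2 .$$
The first theorem gives the exact maximum risk, and shows that no other method of tuning improves on SURE. Its last formula is the familiar Pinsker-type expression.

**Theorem 1.** *Let $h$ be a profile and $B=B^s_{2,q}(M)$, where $s>0$, $M>0$ and $1\le q\le\infty$. Then both $\sup_{\theta\in B}E\|\hat\theta^*-\theta\|^2$ and $R_h^\circ(B)$ equal*
$$\frac Nn\{\Gamma_h(N)+o(1)\},$$
*while $R^*(B)=(N/n)\{\Gamma_P(N)+o(1)\}$.*

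The proof also covers the discretization error of equispaced regression when $s>(1+\sqrt5)/4$. This includes the range $s>0.88$ of Park's Theorem 3(i).

Call $\hat\theta^*$ *sharp* over $B$ if its maximum risk is $R^*(B)(1+o(1))$. The next theorem is our main result.

**Theorem 2.** *For a profile $h$ the following are equivalent.*

*(i) For all $0<v\le w$,*
$$h(v)\le(2w/v-1)\,h(w). \tag{10}$$

*(ii) $V_h=V_P$.*

*(iii) $\hat\theta^*$ is sharp over $B^s_{2,q}(M)$ for all $s>0$, $M>0$ and $1\le q\le\infty$.*

*(iv) For some $s>0$, $\hat\theta^*$ is sharp over $B^s_{2,2}(M)$ for all $M>0$.*

*Moreover, $h_*$ satisfies (10), and every profile satisfying (10) has $h\ge h_*$.*

Theorem 3 measures the cost of leaving large blocks unchanged. We write $V_{SC}$ and $\Gamma_{SC}$ for the functions of the profile (4).

**Theorem 3.** *Let $a>2$.*

*(i) $V_{SC}(t)=V_P(t)$ if and only if $t\le\max(a/2-1,\ a-3)$.*

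*(ii) For some $C_a<\infty$ and all $t\ge0$,*
$$\frac4{e^2}\,\frac{e^{-t/(a-2)}}{1+t}\le1-V_{SC}(t)\le C_a\frac{e^{-t/(a-2)}}{1+t}.$$

*(iii) Let $q=2$. There are positive constants $c_s,C_s$, depending only on $s$, such that for all $N>0$ and every profile with $h(a)=0$,*
$$\frac{\Gamma_h(N)}{\Gamma_P(N)}\ge1+c_sa^{-1-1/s},\qquad\frac{\Gamma_{SC}(N)}{\Gamma_P(N)}\le1+C_sa^{-1-1/s}.$$

Thus SURE-Block-SCAD misses the minimax constant on every $B^s_{2,2}(M)$, along every subsequence of sample sizes. Its excess has the smallest possible order in $a$ among profiles with $h(a)=0$.

Locality of the blocks is essential here. If $L=d$ is added to the search, every profile becomes sharp (see the remark after Proposition 2). That candidate, however, multiplies a whole level by a single factor.

The proposed estimator also has guarantees for $p\ne2$ like those of the James–Stein version. In model (1) they do not require the condition $s>4(1/p-1/2)_++1/2$ of Cai and Zhou (2009).

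**Theorem 4.** *Let $h=h_*$ and $B=B^s_{p,q}(M)$, with $M>0$ and $1\le q\le\infty$. The maximum risk of $\hat\theta^*$ over $B$ is*

*(i) at most $1.25R^*(B)(1+o(1))$ if $p\ge2$ and $s>0$;*

*(ii) $O(R^*(B))$ if $1<p<2$ and $s>1/p$.*

## 4 Examples

**Power rules.** For $h(v)=\min(1,v^{-\beta})$ with $\beta>0$, condition (10) says that $y^\beta\le2y-1$ for all $y\ge1$. This holds exactly when $\beta\le1$. Hence block soft thresholding ($\beta=1/2$) is sharp adaptive, and James–Stein ($\beta=1$) is the last sharp member of the family.

**Penalties.** Suppose a profile arises from a penalty $\lambda\,\mathrm{pen}(\|\mu_b\|/\sqrt\lambda)$ added to $\frac12\|x_b-\mu_b\|^2$, with pen differentiable on $(0,\infty)$. Take $\lambda=1$. A nonzero estimate has norm $y=S\{1-h(S^2)\}$, and $\mathrm{pen}'(y)=Sh(S^2)$. If $h\ge h_*$, then
$$\liminf_{y\to\infty}y\,\mathrm{pen}'(y)\ge\tfrac12 .$$
Sharp adaptation therefore requires the penalty to grow at least like $\frac12\log y$. This excludes the ordinary group SCAD and minimax concave penalties.

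**SCAD with $a=3.7$.** Put $g(m)=m(2-m)=1-(m-1)^2$. For the profile (4),
$$1-\rho(\ell,u)=\frac{g(m(\ell,u))}{u},\qquad m(\ell,u)=u\,h_{SC}(u/\ell)=\min\Big\{u,\ \ell,\ \frac{(a\ell-u)_+}{a-2}\Big\}. \tag{11}$$
Let $F$ put mass $1/3$ at $3$ and $2/3$ at $6$, so that $t=4$. With $m_1=m(\ell,3)$ and $m_2=m(\ell,6)$,
$$\int\rho\,dF=\frac{7+(m_1-1)^2+(m_2-1)^2}9 .$$
If $\ell\le6/3.7$ then $m_2=0$, and if $\ell\ge2$ then $m_1\ge2$. In between, $3.7(m_1-1)-1.7(m_2-1)=4$. By the Cauchy–Schwarz inequality the two squares always add up to at least $16/16.58$. Hence $V_{SC}(4)>0.885$, while $V_P(4)=0.8$. At such a level the maximum risk exceeds the minimax risk by more than ten percent.

## 5 Proofs

Constants $C$ may change from line to line and may depend on $h$ and the Besov parameters. We write $|X|_\nu=(E|X|^\nu)^{1/\nu}$. In model (2), let
$$A=\|\mu\|^2,\qquad D(\lambda,L)=\|\hat\mu(\lambda,L)-\mu\|^2,\qquad r(\lambda,L)=ED(\lambda,L).$$

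The function $V_h$ is nondecreasing, and mixing distributions shows that it is concave. A point mass and the choices $\ell=0,\infty$ give
$$V_P(t)\le V_h(t)\le\min(t,1). \tag{12}$$
In particular $V_h$ is 1-Lipschitz. On $\mathcal T_N$ we have $t_j\le(N/2^j)^{2s+1}$, so $\Gamma_h$ is bounded. A single $t_j=1$ with $N/2<2^j\le N$ gives $\Gamma_P\ge1/4$. Invariance under doubling follows by shifting $j$, and continuity from $\mathcal T_{cN}=c^{2s+1}\mathcal T_N$ and concavity.

Theorem 1 rests on two lemmas and two propositions.

**Lemma 1.** *Let $(W_b,Q_b)$ be finitely many independent pairs with $Q_b>0$. Let $w$ have total variation $\mathrm{TV}(w)<\infty$ and $w(\infty)=0$. For $\nu\ge2$,*
$$\bigg|\sup_{\lambda>0}\Big|\sum_b\big\{W_bw(Q_b/\lambda)-EW_bw(Q_b/\lambda)\big\}\Big|\bigg|_\nu\le C_\nu\mathrm{TV}(w)\Big(\sum_b|W_b|_\nu^2\Big)^{1/2}.$$

*Proof.* By symmetrization it suffices to bound $\sup_\lambda|\sum_b\varepsilon_bW_bw(Q_b/\lambda)|$, where the $\varepsilon_b$ are independent random signs. Condition on the pairs and order them by increasing $Q_b$. Summation by parts bounds the supremum by $\mathrm{TV}(w)\max_i|\sum_{b\le i}\varepsilon_bW_b|$. By the inequalities of Doob and Khintchine, this maximum has conditional $L_\nu$ norm at most $C_\nu(\sum W_b^2)^{1/2}$. Minkowski's inequality in $L_{\nu/2}$ finishes the proof. $\square$

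**Lemma 2.** *If $\tau\ge1$, $|\delta(x)|\le C|x|I(|x|>\tau)$ and $x=\mu+z$ is scalar, then*
$$E(\delta(x)-\mu)^2\le C(\mu^2+\tau e^{-\tau^2/2}).$$

*Proof.* It suffices to bound the mean of $X=x^2I(|x|>\tau)$. If $|\mu|\le1/\tau$, then $X\le(2+2z^2)I(|z|>\tau-1/\tau)$, whose mean is at most $C\tau e^{-\tau^2/2}$. Otherwise use $X\le4\mu^2+4z^2I(|z|>\tau/2)$, whose mean is at most $4\mu^2+48/\tau^2\le52\mu^2$. $\square$

Consequently both $r(2\log d,1)$ and the risk of the rule in the second line of (6) are at most $C(A+\log d)$.

The next proposition corresponds to Theorem 1 of Cai and Zhou (2009). When $A=O(d)$, its remainder is $d^{1/2+\eta}$ in place of their $d^{3/4}(\log d)^{5/2}$.

**Proposition 1.** *For every $\eta>0$ and $\mu\in\mathbb R^d$,*

*(i) $E\|\hat\mu^*-\mu\|^4\le Cd^2$;*

*(ii) $E\|\hat\mu^*-\mu\|^2\le\inf_{\Lambda_d}r+C_\eta d^\eta(d+A)^{1/2}$;*

*(iii) $E\|\hat\mu^*-\mu\|^2\le C(A+\log d)$ if $A\le\sqrt d$.*

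*Proof.* (i) Since $SURE(0,1)=d$, $h\le1$ and $h'\le0$, formula (5) gives $\|\hat\mu(\lambda^*,L^*)-x\|^2\le2d+1$. If $T_d\le\gamma_d$, then $\|x\|^2\le Cd$. In both cases $\|\hat\mu^*-\mu\|\le C\sqrt d+\|z\|$. This proves (i), and lets us assume below that $d$ is large.

(ii) and (iii). Write $D-SURE=\|z\|^2-d+\xi$, where
$$\xi(\lambda,L)=\sum_b\{-2W_bh(v_b)+4v_bh'(v_b)\},\qquad W_b=\langle z_b,x_b\rangle-L_b .$$
Here $E\xi=0$ and $|W_b|_\nu^2\le C_\nu(L_b+\|\mu_b\|^2)$. Apply Lemma 1 to $h(v)$ with weights $W_b$, and to $vh'(v)$ with unit weights. Summing $\nu$th moments over $L$ gives
$$E\sup_{\Lambda_d}|\xi|\le C_\nu d^{1/(2\nu)}(d+A)^{1/2}.$$
Since $E\,SURE(\lambda^*,L^*)\le\inf_{\Lambda_d}r+1$, the bound in (ii) holds for $ED(\lambda^*,L^*)$.

By Lemma 8.1 of Birgé (2001), for $y>0$,
$$P\Big(\big|\|x\|^2-d-A\big|>2\sqrt{(d+2A)y}+2y\Big)\le2e^{-y}.$$
Take $y=2\log d$. For large $d$, we get $P(T_d\le\gamma_d)\le2d^{-2}$ if $A>2d\gamma_d$, and $P(T_d>\gamma_d)\le2d^{-2}$ if $A\le\sqrt d$. By (i) and the Cauchy–Schwarz inequality, events of this probability contribute $O(1)$ to the risk.

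Together with Lemma 2 this proves (iii), and it proves (ii) for $A>2d\gamma_d$. For $A\le2d\gamma_d$, the second line of (6) contributes at most $C(A+\log d)\le C_\eta d^{1/2+\eta}$. $\square$

**Proposition 2.** *(i) For fixed $T$, uniformly in $A\le Td$,*
$$\inf_{\Lambda_d}r\le d\{V_h(A/d)+o(1)\}.$$

*(ii) Let $F$ be a finitely supported distribution on $[1,\infty)$ with mean $1+t$. There are priors on $\mu$ under which $A/d\to t$ and $T_d\to t$ in probability, and*
$$E\inf_{\lambda\ge0,\ L\le\sqrt d}D(\lambda,L)\ge d\min_\ell\int\rho(\ell,u)F(du)-C_Fd^{7/8}.$$

*Proof.* (i) With $v=u/\ell$,
$$\partial_u\rho=h(v)^2+2vh'(v)\{h(v)-1/u\}.$$
This is bounded for $u\ge1/2$, and $\rho$ itself is bounded for $u\le1/2$. Hence, uniformly in $\ell$,
$$|\rho(\ell,u')-\rho(\ell,u)|\le C|u'-u|\qquad(u\ge1,\ u'>0). \tag{13}$$

Take $L=2^{\lfloor j/2\rfloor}$ and put $u_b=1+\|\mu_b\|^2/L$. The empirical distribution $F$ of the $u_b$ has mean $1+A/d$, and $E|S_b^2/L-u_b|\le2(u_b/L)^{1/2}$. By (5) and (13), uniformly in $\ell$,
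$$r(\ell L,L)/d=\int\rho(\ell,u)F(du)+O\big(\{(1+T)/L\}^{1/2}\big).$$

It remains to account for the search range. If $\ell>\ell_0=2\log d$, then $\rho(\ell_0,u)\le\rho(\ell,u)+2I(u>\ell_0)$. So the restriction $\ell\le\ell_0$ costs at most $2(1+T)/\ell_0$. If $h\le h_{JS}$ and $\ell<1$, then $h(u/\ell)\le h(u)\le1/u$, so $\rho(1,u)\le\rho(\ell,u)$ by (8). The optional restriction $\lambda\ge L-2$ therefore costs nothing.

(ii) Let $F$ have masses $\pi_i$ at $u_i$. Divide $\{1,\dots,d\}$ into intervals of lengths $\pi_id+O(1)$. Draw the coordinates of $\mu$ independently, from $N(0,u_i-1)$ on the $i$th interval. The two limits follow from the law of large numbers.

On a block of length $L$ inside an interval with $u_i=u$, we have $x_b\sim N(0,uI_L)$ and $E(\mu_b\mid x_b)=(1-1/u)x_b$. Its Bayes risk is therefore
$$L(1-1/u)+E\big[S_b^2\{h(S_b^2/\lambda)-1/u\}^2\big]=L\,E\rho(\lambda/\chi^2_{L+2},\,u). \tag{14}$$
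The equality uses $E[\chi_L^2\varphi(\chi_L^2)]=L\,E\varphi(\chi^2_{L+2})$, as in the relative savings calculation of Efron and Morris (1973).

In (14) a finite block acts as an infinite block with a random threshold, and the law of that threshold does not depend on $u$. The $i$th interval contains at least $\pi_id/L-C$ complete blocks, and $0\le\rho(\ell,u)\le u$. Thus for all $\lambda\ge0$ and $L\le\sqrt d$,
$$ED(\lambda,L)\ge d\min_\ell\int\rho\,dF-C_F\sqrt d .$$

Next,
$$D=\|z\|^2+\sum_b\{-2\langle z_b,x_b\rangle h(v_b)+S_b^2h(v_b)^2\}.$$
Under the prior the blocks are independent, and $\langle z_b,x_b\rangle$ and $S_b^2$ have $L_4$ norms at most $C_FL$. By Lemma 1, $\sup_\lambda|D-ED|$ has $L_4$ norm at most $C_F(dL)^{1/2}\le C_Fd^{3/4}$. Summing fourth moments over $L$ gives $E\sup_{\lambda,L}|D-ED|\le C_Fd^{7/8}$. $\square$

*Remark.* Adding $L=d$ to the search does not affect Proposition 1. With that block size, $F$ in part (i) is a point mass. Then $V_P$ replaces $V_h$ there and in the upper bound below.

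**Proof of Theorem 1.** We multiply all losses by $n$. Put $\mu_j=\sqrt n\,\theta_j$, $A_j=\|\mu_j\|^2$ and $t_j=A_j/2^j$, with $t_j=0$ for $j<j_0$. Then $\theta\in B$ if and only if $(t_j)\in\mathcal T_N$.

Fix $K>1$ and let $\mathcal J=\{j:N/K\le2^j\le KN\}$. For large $n$ this set lies in $[j_0,J)$, and $t_j\le K^{2s+1}$ on it. By (12), the levels outside $\mathcal J$ contribute at most $CN(K^{-1}+K^{-2s})$ to $\sum2^jV_h(t_j)$.

*Upper bound.* By Proposition 1(i), the levels with $2^j<N/K$ have total risk at most $CN/K$. By Propositions 1(ii) and 2(i), the levels in $\mathcal J$ have total risk at most $N\Gamma_h(N)+o(N)$.

For $KN<2^j<n$ and $\eta\le1/2$, Proposition 1 and Lemma 2 bound the risk by
$$C\{A_j+j+2^{j(1/2+\eta)}I(A_j>2^{j/2})\}. \tag{15}$$
For $j\ge J$ the risk is $A_j$. Since $A_j\le N(N/2^j)^{2s}$, the terms $A_j$ sum to at most $CNK^{-2s}$. The indicator vanishes unless $2^{j/2}<N^{(2s+1)/(4s+1)}$, so the other terms sum to $o(N)$ for small $\eta$.

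Letting $n\to\infty$ and then $K\to\infty$ proves the upper bound for $\hat\theta^*$. It also bounds $R_h^\circ(B)$, because (6) is a particular tuning of (3).

*Lower bound.* Fix $\epsilon>0$. For each multiple $t$ of $\epsilon$ in $(0,K^{2s+1}]$, choose a finitely supported $F_t$ with mean in $(1,1+t)$ and $\min_\ell\int\rho\,dF_t\ge V_h(t)-\epsilon$. This is possible because $V_h$ is continuous and positive on $(0,\infty)$.

Given $(t_j)\in\mathcal T_N$, round each $t_j$ with $j\in\mathcal J$ down to a multiple $t$ of $\epsilon$. Call the level active if $t>0$. On active levels use independently the priors of Proposition 2(ii) for $F_t$, and put $\mu_j=0$ elsewhere.

Let $\Omega$ be the event that $A_j\le2^jt_j$ and $T_{2^j}>\gamma_{2^j}$ at every active level. There are boundedly many levels and finitely many $F_t$, so $P(\Omega)\to1$ uniformly in $(t_j)$. On $\Omega$ we have $\theta\in B$, and both losses in the theorem are at least
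$$X=\sum_{j\text{ active}}\ \inf_{\lambda\ge0,\ L\le 2^{j/2}}D_j(\lambda,L).$$
Taking $\lambda=0$ shows that $X\le\sum_{\mathcal J}\|z_j\|^2$, so $EXI(\Omega^c)=o(N)$. Both maximum risks are therefore at least
$$\sum_{j\in\mathcal J}2^j\{V_h(t_j)-2\epsilon\}-o(N).$$
Take the supremum over $\mathcal T_N$, and let $n\to\infty$, $\epsilon\to0$ and $K\to\infty$ in that order.

*Minimax risk.* Repeat the construction with independent $N(0,t-\epsilon)$ coordinates, whose Bayes risk is $V_P(t-\epsilon)$ each, and drop the condition on $T_{2^j}$ from $\Omega$. An estimator of $\mu_j$, $j\in\mathcal J$, may be projected onto the ball of squared radius $2^jK^{2s+1}$ without increasing its loss on $B$. Then $\Omega^c$ again contributes $o(N)$, which gives the lower bound $N\Gamma_P(N)-o(N)$.

For $h_{JS}$, the function $\rho(1,u)=1-1/u$ is concave and increasing on $[1,\infty)$. Hence $V_{h_{JS}}=V_P$, and the upper bound already proved matches this lower bound.

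*Discretization.* In equispaced regression the empirical coefficients have means $\tilde\theta$ in place of $\theta$. Suppose that $n\|\tilde\theta-\theta\|^2\le CN^{1-c}$ on $B$ for some $c>0$. The bound $\|\tilde\theta-\theta\|^2\le Cn^{1-2s}$ of Park (2010, Lemma 5) gives this for $s>(1+\sqrt5)/4$.

For the upper bound, apply the propositions to $\tilde\theta$ and then use the triangle inequality. On $\mathcal J$ the $t_j$ change by $o(1)$. In (15), $A_j$ is replaced by at most $2A_j+CN^{1-c}$, which adds $O(N^{(1-c)(1+2\eta)}\log n)=o(N)$ for small $\eta$.

For the lower bounds, the Bayes argument for $R^*(B)$ is needed only from above: $h_{JS}$ still has risk at most $N\Gamma_P(N)+o(N)$. The Jacobian of (3) has eigenvalues $1-h$ and $1-h-2vh'$, so the rule is Lipschitz uniformly in $(\lambda,L)$. Hence on $\{\theta\in B\}$, $\sqrt X$ changes by $o(\sqrt N)$ and each $T_{2^j}$ at an active level by $o_P(1)$. So the two $\Gamma_h$ formulas remain valid, and so does any failure of sharpness. $\square$

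The following lemma converts the equality $V_h=V_P$ into a condition on $h$.

**Lemma 3.** *Let $u_0>1$ and $h(u_0/\ell_0)=1/u_0$. If*
$$|h(u/\ell_0)-1/u|\le|1/u_0-1/u|\qquad\text{for all }u\ge1, \tag{16}$$
*then $V_h(t)\le(1-1/u_0)^2+t/u_0^2$ for all $t$, and $V_h(u_0-1)=V_P(u_0-1)$. Conversely, if $h$ takes the value $1/u_0$ only once and $V_h(u_0-1)=V_P(u_0-1)$, then (16) holds.*

*Proof.* The tangent to $1-1/u$ at $u_0$ is
$$H(u)=1-2/u_0+u/u_0^2=1-1/u+u(1/u_0-1/u)^2 .$$
By (8), condition (16) says that $\rho(\ell_0,\cdot)\le H$ on $[1,\infty)$. Integrating gives $V_h(t)\le H(1+t)$, which proves the first assertion.

Conversely, suppose $\rho(\ell_0,u_1)>H(u_1)$ for some $u_1\ge1$. Let $F_\epsilon$ put mass $\epsilon$ at $u_1$ and mass $1-\epsilon$ at the point $u_\epsilon=u_0+O(\epsilon)$ that makes its mean $u_0$. Let $\ell_\epsilon$ minimize $\int\rho\,dF_\epsilon$.

As $\epsilon\to0$, these functions of $\ell$ converge uniformly on the compact set $[0,\infty]$ to $\rho(\cdot,u_0)$, whose only minimizer is $\ell_0$. Hence $\ell_\epsilon\to\ell_0$. Since $\rho(\ell,u_\epsilon)\ge1-1/u_\epsilon=H(u_\epsilon)-O(\epsilon^2)$,
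$$V_h(u_0-1)\ge H(u_0)+\epsilon\{\rho(\ell_\epsilon,u_1)-H(u_1)\}-O(\epsilon^2).$$
For small $\epsilon$ this exceeds $H(u_0)=V_P(u_0-1)$. $\square$

We also need Pinsker's least favorable sequence for $q=2$. Put
$$\beta_j=(2^j/\kappa)^s,\qquad t_j^*=(1/\beta_j-1)_+,$$
where $\kappa$ solves $\sum_j2^{j(2s+1)}t_j^*=N^{2s+1}$. The map $N\mapsto\kappa$ is an increasing bijection of $(0,\infty)$ that commutes with doubling. So $\kappa/N$ lies between positive constants depending only on $s$.

We have $V_P(t)\le(1-\beta_j)_+^2+\beta_j^2t$, with equality at $t_j^*$. Also $(t_j^*)$ maximizes $\sum2^j\beta_j^2t_j$ on $\mathcal T_N$. Hence
$$N\Gamma_P(N)=\sum_j2^jV_P(t_j^*)=\sum_j2^j\{(1-\beta_j)_+^2+\beta_j^2t_j^*\}, \tag{17}$$
and
$$N\{\Gamma_h(N)-\Gamma_P(N)\}\ge\sum_j2^j(V_h-V_P)(t_j^*), \tag{18}$$
where every term on the right is nonnegative.

**Proof of Theorem 2.** (i)$\Rightarrow$(ii). Fix $u_0>1$, choose $\ell_0$ with $h(u_0/\ell_0)=1/u_0$, and put $y=u/u_0$. For $y\le1$, monotonicity and (10) give
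$$1\le u_0h(u/\ell_0)\le2/y-1 .$$
For $y\ge1$ they give
$$1\ge u_0h(u/\ell_0)\ge\frac1{2y-1}\ge\frac2y-1,$$
because $(2y-1)(2/y-1)=5-2(y+1/y)\le1$. In both cases $h(u/\ell_0)$ lies between $1/u_0$ and $2/u-1/u_0$. This is (16), and Lemma 3 applies.

(ii)$\Rightarrow$(i). First let $h(w)\in(0,1)$ be a value taken only once. Put $u_0=1/h(w)$, $\ell_0=u_0/w$ and $u=v\ell_0$, where $v\le w$. The right side of (10) equals $2/u-1/u_0$. If $u\ge1$, then (10) follows from (16). If $u<1$, the right side exceeds one.

Now let $v<w$ be arbitrary. We may assume $h(v)>h(w)$. All but countably many $c\in(h(w),h(v))$ are taken only once, at some $w_c\in(v,w)$. For these, $h(v)\le(2w_c/v-1)c\le(2w/v-1)c$. Let $c\downarrow h(w)$.

(ii)$\Rightarrow$(iii) follows from Theorem 1, and (iii)$\Rightarrow$(iv) is immediate.

(iv)$\Rightarrow$(ii). Suppose $V_h(t)>V_P(t)$. Choose $N_0$ for which $\kappa^s=1+t$, so that $t_0^*=t$. By (18), $\Gamma_h(N_0)>\Gamma_P(N_0)$. With $M^2=N_0^{1+2s}$ we have $N=N_02^{J/(1+2s)}$. Along some sequence $J\to\infty$, the distance of $J/(1+2s)$ from the integers tends to zero. Along it, Theorem 1 shows that the ratio of maximum risk to minimax risk tends to $\Gamma_h(N_0)/\Gamma_P(N_0)>1$.

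Finally, taking $v=1$ in (10) gives $h\ge h_*$. For $h_*$ and $1\le v\le w$, inequality (10) reduces to $(v-1)(w-v)\ge0$. The case $v<1$ follows because $h_*(v)=h_*(1)$. $\square$

**Proof of Theorem 3.** Write $\alpha=a-2$ and use (11).

(i) The profile $h_{SC}$ takes each value in $(0,1)$ once. By Lemma 3, equality holds at $t=u_0-1>0$ if and only if
$$|m(\ell_0,u)-1|\le|u-u_0|/u_0\quad\text{for all }u\ge1,\qquad\text{where }m(\ell_0,u_0)=1 .$$

If $u_0\le2$, then $\ell_0=1$. The left side is zero on $[1,2]$, rises linearly to one at $u=a$, and then stays constant. The condition is thus $u_0\le a/2$.

If $u_0>2$, then $\ell_0=(u_0+\alpha)/a>1$. The left side is at most $|u-u_0|/\alpha$, with equality near $u_0$. The condition is thus $u_0\le\alpha$. Together the two cases give $u_0\le\max(a/2,a-2)$.

(ii) *Lower bound.* We randomize the threshold. Let $\omega-1$ be exponential with mean $\alpha$, and let $\omega_1=1+t+2\alpha$. Take $\ell=\max(\omega/a,1)$ if $\omega\le\omega_1$, and $\ell=0$ otherwise.

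For $\omega\le\omega_1$ and $u\ge1$, put $y=(\omega-u)_+/\alpha$ and $m=m(\ell,u)$. If $\omega\ge a$, then $m=y$ or $1\le m\le y$. If $\omega<a$, then $m=1$ or $y\le m\le1$. In every case $g(m)\ge g(y)$. Since $\int_0^Yg(y)e^{-y}dy=Y^2e^{-Y}$,
$$E\{1-\rho(\ell,u)\}\ge e^{-(\omega_1-1)/\alpha}\,\frac{(\omega_1-u)_+^2}{\alpha^2u}.$$
The right side is convex and nonincreasing in $u$. By Jensen's inequality, its integral under any $F$ in (9) is at least its value at $1+t$, which is $4e^{-2}e^{-t/\alpha}/(1+t)$.

*Upper bound.* We may assume $t\ge1$. Fix $\zeta\in(2/a,1)$ and put $G(u)=e^{u/\alpha}+e^{\zeta u/\alpha}$. Let $F$ have density $uG(u)/Z$ on $[1,1+t]$, so that $Z\ge c(1+t)e^{t/\alpha}$ for some $c>0$. By (13), $F$ can be approximated in (9) by rounding it down to a fine grid. It therefore suffices to show that
$$\Phi(y)=\int_1^yg(m(\ell,u))G(u)\,du\le C_a\qquad\text{for all }y\ge1\text{ and finite }\ell.$$

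If $\ell\le2$, the integrand vanishes for $u>2a$, and the bound is clear. Let $\ell>2$ and $\omega=a\ell$. The integrand is nonnegative on $[1,2]$, nonpositive on $[2,\omega-2\alpha]$, nonnegative on $[\omega-2\alpha,\omega]$, and zero afterwards. Thus $\Phi\le\max\{\Phi(2),\Phi(\omega)\}$, and $\Phi(2)\le C_a$.

For $c>0$,
$$\int_{-\infty}^\omega g\Big(\frac{\omega-u}\alpha\Big)e^{cu/\alpha}du=\frac{2\alpha(c-1)}{c^3}\,e^{c\omega/\alpha}.$$
This is zero for $c=1$ and negative for $c=\zeta$. On $[2\ell,\omega]$ we have $m(\ell,u)=(\omega-u)/\alpha$. Bounding the contributions from $u<2\ell$ gives
$$\Phi(\omega)\le-\frac{2\alpha(1-\zeta)}{\zeta^3}e^{\zeta\omega/\alpha}+C_a\omega^2e^{(2/a)\omega/\alpha}.$$
This is bounded above because $\zeta>2/a$.

(iii) Let $h(a)=0$ and $u\ge3a$. Let $F$ put mass $1/u$ at $u/a$ and the rest at $u$. Recall from (8) that $1-\rho(\ell,u')\le1/u'$.

If $\ell\le u/a$, then $\rho(\ell,u)=1$, so $\int(1-\rho)dF\le a/u^2\le1/(3u)$. If $\ell>u/a$, then $1-\rho(\ell,u/a)=2-u/a\le-1$, so the integral is nonpositive. Hence
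$$(V_h-V_P)(u-1)\ge\frac2{3u}.$$
Retain in (18) the level with $3a\le1/\beta_j<3a2^s$. It has $2^j>\kappa(3a)^{-1/s}/2$, and the first inequality follows.

For the second, we claim that for all $t\ge0$,
$$V_{SC}(t)\le(1-\beta_j)_+^2+\beta_j^2t+2\beta_jI(\beta_j<2/a).$$
If $\beta_j\ge1$ or $\beta_j<2/a$, this follows from (12). Otherwise it follows from part (i) and Lemma 3 with $u_0=1/\beta_j\le a/2$. Summing and using (17),
$$N\{\Gamma_{SC}(N)-\Gamma_P(N)\}\le2\sum_{\beta_j<2/a}2^j\beta_j\le C_sNa^{-1-1/s}.\qquad\square$$

**Proof of Theorem 4.** For every $(t_j)\in\mathcal T_N$, the body $B$ contains the hyperrectangle $|\theta_{j,k}|\le(t_j/n)^{1/2}$. Its linear minimax risk is $n^{-1}\sum_{j\ge j_0}2^jV_P(t_j)$. By Donoho, Liu and MacGibbon (1990), this is at most $1.25$ times its minimax risk. Thus
$$1.25R^*(B)\ge(N/n)\{\Gamma_P(N)-o(1)\}.$$
For $p\ge2$ we have $B\subset B^s_{2,q}(M)$, so (i) follows from Theorems 1 and 2.

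For (ii) it remains to show that $n$ times the risk is $O(N)$. Put $s'=s+1/2-1/p$. The assumptions give $s'>1/2$ and $2s'>s$, and on $B$,
$$A_j^{1/2}\le\|\mu_j\|_p\le N^{1/p}(N/2^j)^{s'}.$$
The levels with $2^j\le N$ contribute $O(N)$ by Proposition 1(i). Those with $j\ge J$ contribute $O(1)$.

For the remaining levels put $N_1=(nM^2)^{1/(1+4s')}$. If $A_j\le2^{j/2}$, then $A_j\le N_1$ and we use Proposition 1(iii). Otherwise $2^{j/2}\le N_1$ and we use Proposition 1(ii). Apart from the terms $\inf_{\Lambda_d}r$, the total is $O(n^\eta(N_1+N^{1/p})\log n)$, which is $o(N)$ for small $\eta$.

To bound $\inf_{\Lambda_d}r$ at $d=2^j>N$, take $L=1$ and
$$\lambda=\tau^2=\min\{2\log d,\ 1+4\log(d/N)\}.$$
Rule (7) moves each coordinate by at most $\tau$, so its risk per coordinate is at most $4\tau^2$. Combining this with Lemma 2 and $\min(\mu^2,\tau^2)\le\tau^{2-p}|\mu|^p$ gives
$$r(\tau^2,1)\le C\{\tau^{2-p}N(N/d)^{ps'}+\tau(1+N^2/d)\}.$$
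The sum over dyadic $d\in(N,n)$ is $O(N)$. $\square$

## References

ANTONIADIS, A. and FAN, J. (2001). Regularization of wavelet approximations. *Journal of the American Statistical Association*. **96** 939–967.

BARANCHIK, A. J. (1970). A family of minimax estimators of the mean of a multivariate normal distribution. *The Annals of Mathematical Statistics*. **41** 642–645.

BIRGÉ, L. (2001). An alternative point of view on Lepski's method. In *State of the Art in Probability and Statistics*, IMS Lecture Notes **36** 113–133.

CAI, T. T. and ZHOU, H. H. (2009). A data-driven block thresholding approach to wavelet estimation. *The Annals of Statistics*. **37** 569–595.

DONOHO, D. L. and JOHNSTONE, I. M. (1995). Adapting to unknown smoothness via wavelet shrinkage. *Journal of the American Statistical Association*. **90** 1200–1224.

DONOHO, D. L. and JOHNSTONE, I. M. (1998). Minimax estimation via wavelet shrinkage. *The Annals of Statistics*. **26** 879–921.

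DONOHO, D. L., JOHNSTONE, I. M. and MONTANARI, A. (2013). Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. *IEEE Transactions on Information Theory*. **59** 3396–3433.

DONOHO, D. L., LIU, R. C. and MACGIBBON, B. (1990). Minimax risk over hyperrectangles, and implications. *The Annals of Statistics*. **18** 1416–1437.

EFRON, B. and MORRIS, C. (1973). Stein's estimation rule and its competitors: an empirical Bayes approach. *Journal of the American Statistical Association*. **68** 117–130.

FAN, J. and LI, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*. **96** 1348–1360.

MARUYAMA, Y. and TAKEMURA, A. (2023). Non-minimaxity of debiased shrinkage estimators. arXiv:2306.04232.

PARK, C. (2010). Block thresholding wavelet regression using SCAD penalty. *Journal of Statistical Planning and Inference*. **140** 2755–2770.

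PINSKER, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*. **16** 120–133.

STEIN, C. (1981). Estimation of the mean of a multivariate normal distribution. *The Annals of Statistics*. **9** 1135–1151.

ZHANG, C.-H. (2005). General empirical Bayes wavelet methods and exactly adaptive minimax estimation. *The Annals of Statistics*. **33** 54–100.
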